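# UNCLIPPED FULL-BATCH ADAFACTOR WITHOUT BOUNDED GRADIENTS: THE EXACT DIVERGENCE THRESHOLD ON SQUARE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under bounded gradients, Adafactor with step-sizes $\rho_0/\sqrt k$ is known to find stationary points for every $\rho_0>0$. We show that this guarantee fails without the gradient bound, and we locate the failure. Consider full-batch Adafactor on $n\times n$ matrices, $n\ge2$, with regularization constant $\epsilon_1$, decay rate $1-k^{-c}$ for $0<c<1$, and neither update clipping nor relative step-sizes. Put $\rho_\star=L^{-1}\sqrt{8n\epsilon_1/(n-1)}$. If $\rho_0>\rho_\star$, the gradient norm tends to infinity on some $L$-smooth function that is bounded below, although gradient descent and RMSProp converge with the same step-sizes. If $\rho_0<\rho_\star$, the worst-case number of iterations needed to reach gradient norm $\varepsilon\le\sqrt{\epsilon_1}$ from initial gap $\Delta$ is
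$$\Delta^{\frac{2}{1-\rho_0^2/\rho_\star^2}+o(1)}\,\varepsilon^{-4}\qquad(\Delta\to\infty).$$
The divergence survives any finite warm-up and any clipping threshold that grows faster than $\sqrt k$. Thresholds that grow more slowly prevent it. With bounded noise and $1/2<c<1$, we prove convergence for $\rho_0<2\sqrt{\epsilon_1}/L$, which is within a factor of two of the largest possible range.

## 1 INTRODUCTION

Adafactor (Shazeer & Stern, 2018) is a method for problems of the form
$$\min_{X\in\mathbb R^{n\times m}}f(X),\tag{1}$$
where $f$ is smooth and possibly non-convex. It saves memory by storing only the row and column sums of Adam's second-moment matrix.

Our starting point is *Convergence of Adafactor under Non-Convex Smooth Stochastic Optimization* (Anonymous, n.d.), called the source paper below. For step-sizes $\rho_0/\sqrt k$ and decay rate $1-k^{-c}$, $1/2\le c\le1$, it bounds the smallest squared gradient norm in $T$ steps by $\tilde{\mathcal O}(T^{1/2-c})$. The bound holds for every $\rho_0>0$, both without clipping and with the thresholds $d_k=k^{c/(2(\alpha-1))}$ for every $\alpha>1$. It assumes bounded gradients, and the source paper proposes relaxing this assumption.

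There is good reason to expect that the assumption can be dropped. Gradient descent and RMSProp do not need it, because their effective step-sizes eventually fall below $1/L$. We therefore ask:

> *For which hyper-parameters does Adafactor still converge when the gradient bound is removed, and how many iterations does it then need?*

The answer depends on a feedback caused by the factorization. A large gradient entry increases the effective step-size outside its own row and column. Long steps there can raise the objective, and a higher objective permits a still larger gradient entry. The schedule $1/\sqrt k$ is critical for this feedback, so the constant $\rho_0$ becomes an exponent.

Our results concern Adafactor without relative step-sizes, with $m,n\ge2$.

- For every $0<c\le1$, we construct noiseless smooth problems on which unclipped Adafactor diverges once $\rho_0$ exceeds an explicit multiple of $\sqrt{\epsilon_1}/L$.
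- For square matrices and $0<c<1$, which includes the default $c=0.8$, we prove that this threshold is exact. Below it, we determine the exponents of $\Delta$ and $\varepsilon$ in the full-batch iteration complexity.
- For bounded noise and $1/2<c<1$, we locate the threshold within a factor of two.
- For the source paper's clipping thresholds, we show that full-batch convergence for every $\rho_0$ holds when $\alpha>1+c$ and fails when $\alpha<1+c$.

Sections 2–4 give the background, Sections 5–7 state the results, and Section 8 explains the main ideas. The appendices contain the proofs.

## 2 RELATED WORK

**Convergence of Adafactor.** Besides the source paper, the closest work is Hong & Lin (2025), who obtain near-optimal rates in the deterministic case and under sub-Gaussian noise. Those results are upper bounds. We know of no earlier divergence threshold or matching lower bound in the initial gap. The amplification of small entries is visible in a computation of Singh (2026): from zero state, the factored update of $\mathrm{diag}(1,\delta)$ is proportional to $\mathrm{diag}(1,1/\delta)$.

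**Untuned methods and divergence.** Yang et al. (2023) show that SGD with step-sizes $\rho_0/\sqrt k$ converges for every $\rho_0$ without bounded gradients. A large $\rho_0$ costs an exponential constant, but their bound remains linear in $\Delta$. AdaGrad-Norm also converges untuned (Faw et al., 2022). The counterexamples for Adam by Reddi et al. (2018) use changing or random losses, and the divergence example for diagonal AdaGrad by Besançon & Le (2026) uses generalized smoothness. Our examples use one $L$-smooth function and exact gradients.

**Techniques that we borrow.** Raising the objective between iterates while prescribing the observed gradients is an idea of Drori & Shamir (2020). Following a climb with a long shallow descent is the pattern of the lower bound in Yang et al. (2023). We use the extension theorem of Wells (1973) in the form given by Azagra et al. (2018). Our upper bounds adapt the logarithmic summation in Défossez et al. (2022) and in Lemma B.5 of the source paper, and the proxy step-sizes of Ward et al. (2020).

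## 3 PROBLEM SETUP

**Notations.** Throughout, $m,n\ge2$, $\|\cdot\|$ is the Frobenius norm, and $x_+=\max\{x,0\}$. Squares, roots and quotients of matrices are entrywise. We write $x\asymp y$ if each is at most a constant times the other.

**Assumptions.**

- **(A1)** The gradient $\nabla f$ is $L$-Lipschitz.
- **(A2)** We have $f^*=\inf f>-\infty$ and $f(X_1)-f^*\le\Delta$.
- **(A3)** The oracle returns $G_k=\nabla f(X_k)+\xi_k$, where $\xi_k$ has mean zero given the past and $\|\xi_k\|\le\sigma$.

The full-batch case is $\sigma=0$. In that case, let $N(\Delta,\varepsilon)$ be the supremum, over all $(f,X_1)$ satisfying (A1) and (A2), of the first $k$ with $\|\nabla f(X_k)\|<\varepsilon$.

## 4 A REVIEW OF ADAFACTOR

---
**Algorithm 1** Adafactor without relative step-sizes

**Input:** $X_1$, $V_0=0$, step-sizes $\rho_k>0$, decay rates $\beta_k$, constant $\epsilon_1>0$, thresholds $d_k\in(0,\infty]$.

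**For** $k=1,2,\dots$:

1. Set $V_k=\beta_kV_{k-1}+(1-\beta_k)(G_k^2+\epsilon_1\mathbf 1_n\mathbf 1_m^\top)$.
2. Let $R_{k,i}$, $C_{k,j}$ and $S_k$ be the row sums, column sums and total sum of $V_k$.
3. Set $(W_k)_{ij}=R_{k,i}C_{k,j}/S_k$ and $U_k=G_k/\sqrt{W_k}$.
4. Set $\eta_k=\rho_k/\max\{1,\|U_k\|/(d_k\sqrt{mn})\}$ and $X_{k+1}=X_k-\eta_kU_k$.

---

**Matrix factorization.** Only the sums in step 2 need to be stored. Replacing $W_k$ by $V_k$, without clipping, gives RMSProp.

**Decay rate.** We use the schedule of the source paper:
$$\beta_k=1-\theta_k,\qquad\theta_1=\tfrac12,\qquad\theta_k=k^{-c}\quad(k\ge2),\qquad0<c\le1.\tag{2}$$

**Clipping and relative step-sizes.** "Without clipping" means $d_k=\infty$. The original method also multiplies $\rho_k$ by the scale of $X_k$. Section 6.1 of the source paper observes that dropping this factor frees its bounds from the size of the iterates. We study that version.

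## 5 DIVERGENCE AND COMPLEXITY OF FULL-BATCH ADAFACTOR

Define
$$\gamma=\frac{L^2\rho_0^2}{8\epsilon_1},\qquad\kappa=4\left(\sqrt{\tfrac m{m-1}}+\sqrt{\tfrac n{n-1}}\right)^{-2},\qquad\bar\kappa=\sqrt{\tfrac{(m-1)(n-1)}{mn}}.\tag{3}$$
Then $1/2\le\kappa\le\bar\kappa<1$, and $\kappa=\bar\kappa=1-1/n$ when $m=n$. Let $\lambda_\star=\kappa\gamma$ if $c<1$. If $c=1$, let $\lambda_\star$ be the positive root of $\lambda(1+\lambda)=\kappa\gamma$.

**Theorem 5.1.** *Consider full-batch Algorithm 1 with (2) and $\liminf_k\sqrt k\rho_k\ge\rho_0$. Suppose that $1\le\lambda<\lambda_\star$ and $d_k/k^{\lambda/2}\to\infty$, which includes $d_k=\infty$. For every sufficiently large $\Delta$, there is a pair $(f,X_1)$ satisfying (A1) and (A2) such that*
$$\|\nabla f(X_k)\|^2\ge\max\{L\Delta/2,\ \epsilon_1k^\lambda\}\qquad\text{for all }k\ge1.$$

The next two theorems concern full-batch Algorithm 1 **without clipping, with $\rho_k=\rho_0/\sqrt k$ and $0<c<1$**. Their constants $C$ do not depend on $f$, $X_1$, $\Delta$, $\varepsilon$ or $k$.

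**Theorem 5.2.** *For every $\rho_0,\nu>0$, there is a constant $C$ such that (A1) and (A2) imply*
$$f(X_k)-f^*\le C(1+\Delta)^{1+\nu}k^{\bar\kappa\gamma+\nu}\qquad\text{for all }k\ge1.$$
*If $\bar\kappa\gamma<1$, then also, for all $0<\varepsilon\le\sqrt{\epsilon_1}$,*
$$N(\Delta,\varepsilon)\le C(1+\Delta)^{\frac2{1-\bar\kappa\gamma}+\nu}\varepsilon^{-4}.$$

**Theorem 5.3.** *Let $0<\lambda<\min\{1,\kappa\gamma\}$. There is a constant $C$ such that, for all $\Delta\ge C$ and $0<\varepsilon\le\sqrt{\epsilon_1}$,*
$$N(\Delta,\varepsilon)\ge C^{-1}\Delta^{\frac2{1-\lambda}}\varepsilon^{-4}.$$

For square matrices the three theorems match.

**Corollary 5.4.** *In the setting of Theorems 5.2 and 5.3, let $m=n$, $0<\varepsilon\le\sqrt{\epsilon_1}$ and $\rho_\star=L^{-1}\sqrt{8n\epsilon_1/(n-1)}$.*

- *If $\rho_0<\rho_\star$, then $N(\Delta,\varepsilon)=\Delta^{2/(1-\rho_0^2/\rho_\star^2)+o(1)}\varepsilon^{-4}$ as $\Delta\to\infty$, uniformly in $\varepsilon$.*
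- *If $\rho_0>\rho_\star$, then $N(\Delta,\varepsilon)=\infty$ for all large $\Delta$.*

### 5.1 DISCUSSION OF THE HYPER-PARAMETER DEPENDENCY

**The cost of factorization.** For $c<1$, RMSProp needs $\mathcal O((1+\Delta)^2\varepsilon^{-4})$ iterations for every $\rho_0$ (Remark B.1). By Theorem 5.3, the exponent of $\Delta$ for unclipped Adafactor is strictly larger than two for every fixed $\rho_0>0$.

**Dependency on the schedule.** Theorem 5.1 restricts only the tail of the schedule, so a finite warm-up does not help. The theorem also covers $\rho_k=\rho k^{-a}$ for every $0\le a<1/2$ and every $\rho>0$.

**Dependency on $\epsilon_1$, $m$ and $n$.** For $c<1$, divergence is possible in every shape once $\rho_0>4\sqrt{\epsilon_1}/L$. At the default $\epsilon_1=10^{-30}$, this value is $4\cdot10^{-15}/L$. For rectangular matrices, $\bar\kappa/\kappa\le(1+\sqrt2)^2/(4\sqrt2)$, so our two bounds on the critical $\rho_0$ differ by less than 2%.

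## 6 STOCHASTIC ADAFACTOR WITHOUT UPDATE CLIPPING

An exact oracle satisfies (A3). Theorem 5.1 therefore rules out a guarantee for every $\rho_0$ under bounded noise alone. A guarantee does hold on a restricted range.

**Theorem 6.1.** *Assume (A1)–(A3). Run Algorithm 1 without clipping, with (2), $1/2<c<1$, $\rho_k=\rho_0/\sqrt k$ and $\rho_0<2\sqrt{\epsilon_1}/L$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\min_{k\le T}\|\nabla f(X_k)\|^2\le\frac{C\log^{3/2}(eT)}{\sqrt T}\qquad\text{for all }T\ge1.$$
*Here $C$ depends only on $L,\Delta,\sigma,\delta,m,n$ and the hyper-parameters.*

The permitted range of $\rho_0$ does not depend on the initial gap, the noise level or the dimension. By Theorem 5.1, the constant $2$ cannot be raised above $\sqrt{8/\kappa}\le4$.

## 7 ADAFACTOR WITH UPDATE CLIPPING

**Theorem 7.1.** *Consider full-batch Algorithm 1 with (2) and $\rho_k=\rho_0/\sqrt k$.*

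*(a) Suppose the thresholds are finite, $\inf_kd_k>0$ and $d_k/\sqrt k\to0$. For every $\rho_0$, (A1) and (A2) imply $\min_{k\le T}\|\nabla f(X_k)\|^2\le C/\sqrt T$, where $C$ depends only on $L,\Delta,m,n$ and the hyper-parameters.*

*(b) Suppose $d_k/\sqrt k\to\infty$ and $\lambda_\star>1$. For all large $\Delta$, there is a problem satisfying (A1) and (A2) on which $\|\nabla f(X_k)\|\to\infty$.*

**Discussion of Theorem 7.1.** For $d_k=k^{c/(2(\alpha-1))}$, case (a) applies when $\alpha>1+c$ and case (b) when $1<\alpha<1+c$. The condition $\lambda_\star>1$ holds for all $c,m,n$ once $\rho_0\ge6\sqrt{\epsilon_1}/L$. In the bounds of the source paper, $\alpha$ affects only the constants. Without the gradient bound, it decides whether convergence is guaranteed.

## 8 SUMMARY OF PROOF CHALLENGES AND TECHNIQUES

This section is informal, and the proofs do not rely on it.

**Challenge I. Climbing forever with vanishing step-sizes.** Every update is a descent direction, and the objective must remain smooth and bounded below.

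**Solution.** We put a large gradient $a_k$ in entry $(1,1)$, and gradients of order $\sqrt{\epsilon_1}$ outside the first row and column. For $c<1$, the step in the small block has squared length $h_k^2\approx\kappa\rho_k^2a_k^2/(4\epsilon_1)$. A smooth function can rise by about $Lh_k^2/4$ over this step with almost no change of gradient, while the first-order decrease is only linear in $h_k$. Taking $a_k^2\approx2Lf_k$, the largest value compatible with $f\ge0$, gives $f_{k+1}\approx(1+\kappa\gamma/k)f_k$. The steps stay long forever if $\kappa\gamma>1$.

**Challenge II. The exact constant.** The descent lemma permits a rise of $Lh_k^2/2$, twice what our example uses. A single step can attain the larger value, so a step-by-step estimate loses a factor of two.

**Solution.** We use Wells' inequality and add a correction to the objective. Any extra rise then requires a jump in a row or column accumulator. Lemma B.1 charges the rise to the logarithms of these accumulators. Omitting the largest row and the largest column from this potential gives the factor $\bar\kappa$.

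## 9 CONCLUSIONS

The gradient bound cannot simply be deleted from the guarantees for Adafactor. For the unclipped full-batch method on square matrices with $c<1$, we have found the critical step-size and the complexity exponents below it.

**Limitations.** We do not settle the boundary cases $\rho_0=\rho_\star$ and $\alpha=1+c$. For $c=1$ without clipping, we prove only the divergence side. The exact constants for rectangular matrices and for noisy gradients remain open. Our examples are non-convex worst-case constructions, and we do not treat relative step-sizes.

## REFERENCES

Anonymous. Convergence of Adafactor under non-convex smooth stochastic optimization. Manuscript, n.d.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018. arXiv:1706.02235.

M. Besançon and T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

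A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai, and R. Ward. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. *COLT*, 2022.

Y. Hong and J. Lin. Theoretical investigation of Adafactor for non-convex smooth optimization. *NeurIPS*, 2025.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

N. Shazeer and M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*, 2018.

D. Singh. The loss does not see the basis, but Adam does. arXiv:2608.05136, 2026.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 2020.

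J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

J. Yang, X. Li, I. Fatkhullin, and N. He. Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. *NeurIPS*, 2023.

## A PROOF DETAIL FOR THE LOWER BOUNDS

### A.1 PRELIMINARY

Replace $f$ by $Y\mapsto\frac L{\epsilon_1}\big(f(\sqrt{\epsilon_1}Y/L)-f^*\big)$, $\rho_k$ by $L\rho_k/\sqrt{\epsilon_1}$, the noise by $\xi_k/\sqrt{\epsilon_1}$, and $\epsilon_1$ by $1$. This leaves $U_k$ unchanged. In all appendices we may therefore take
$$L=\epsilon_1=1,\qquad f\ge0,\qquad\rho_0^2=8\gamma.$$
Write $D_k=X_{k+1}-X_k$. The *moving average* of a sequence $z_k$ is defined by $y_0=0$ and $y_k=\beta_ky_{k-1}+\theta_kz_k$. Let $\Gamma_k$ be the moving average of the constant $1$. Then $1/2\le\Gamma_k\le1$ and $\Gamma_k\to1$.

Unless stated otherwise, constants $C$ depend only on $m,n,\sigma$, the hyper-parameters and the auxiliary parameters $\lambda,\mu,\nu$. "Large $k$" means that $k$ exceeds such a constant.

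### A.2 TECHNICAL LEMMAS

**Lemma A.1** (Wells, 1973; Azagra et al., 2018, Proposition 3.2 and Theorem 3.4). *The values $f_k$ and gradients $G_k$ of a 1-smooth function at points $X_k$ satisfy, for all $i,j$,*
$$f_j\le f_i+\tfrac12\langle G_i+G_j,X_j-X_i\rangle+\tfrac14\|X_j-X_i\|^2-\tfrac14\|G_j-G_i\|^2.\tag{4}$$
*Conversely, suppose that finitely or infinitely many data at distinct points satisfy (4). Put*
$$\phi(X)=\tfrac12\|X\|^2+\inf_k\left\{f_k+\langle G_k,X-X_k\rangle+\tfrac12\|X-X_k\|^2\right\}.$$
*Then $f=\operatorname{conv}(\phi)-\frac12\|\cdot\|^2$, where $\operatorname{conv}$ is the convex envelope, is 1-smooth and has these values and gradients.*

**Lemma A.2.** *Feed a prescribed finite or infinite sequence $G_k$ to Algorithm 1. Let $\|J\|=1$, $B\ge1$ and $0<\mu\le1/4$. Suppose that $h_k:=-\langle D_k,J\rangle>0$, and that numbers $f_k$ satisfy the following wherever the indices are defined:*

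1. $\|D_k\|\le Bh_k$;
2. $\|G_{k+1}-G_k\|\le\mu h_k/B$;
3. $|f_{k+1}-f_k-\langle G_k,D_k\rangle|\le(1-3\mu)h_k^2/4$;
4. $f_k\ge\|G_k\|^2/2$.

*Then some 1-smooth $f\ge0$ has $f(X_k)=f_k$ and $\nabla f(X_k)=G_k$. In particular, the $X_k$ are the full-batch iterates for $f$.*

*Proof.* Fix $i<j$ and put $\Sigma=\sum_{k=i}^{j-1}h_k$, so that $0<\Sigma\le\|X_j-X_i\|$. Condition 2 gives $\|G_j-G_i\|\le\mu\Sigma$ and $\|G_k-\frac12(G_i+G_j)\|\le\mu\Sigma/(2B)$ for $i\le k\le j$. Summing condition 3 and using condition 1, we get
$$\left|f_j-f_i-\tfrac12\langle G_i+G_j,X_j-X_i\rangle\right|+\tfrac14\|G_j-G_i\|^2\le\left(\tfrac{1-3\mu}4+\tfrac\mu2+\tfrac{\mu^2}4\right)\Sigma^2\le\tfrac14\Sigma^2.$$
Thus (4) holds in both orders. Condition 4 gives $\phi\ge\frac12\|\cdot\|^2$. The convex envelope satisfies the same bound, so $f\ge0$. ∎

**The prescribed gradients.** Let $E$ be the matrix unit at $(1,1)$. Let $J$ vanish in the first row and column and equal $((m-1)(n-1))^{-1/2}$ elsewhere. We use
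$$G_k=a_kE+b_kJ,\qquad a_k\ge0,\qquad0<b_k\le b_*:=\big(mn(m-1)(n-1)\big)^{1/4}.$$
Let $\hat a_k$ and $\hat b_k$ be the moving averages of $a_k^2$ and $b_k^2$. Then $S_k=\hat a_k+\hat b_k+mn\Gamma_k$. The first row and column sums are $\hat a_k+m\Gamma_k$ and $\hat a_k+n\Gamma_k$. The other row and column sums are $\frac{\hat b_k}{n-1}+m\Gamma_k$ and $\frac{\hat b_k}{m-1}+n\Gamma_k$. Hence
$$U_k=u_kE+v_kJ,\qquad u_k\asymp a_k/\sqrt{S_k},\qquad v_k\asymp b_k\sqrt{S_k},\qquad h_k=\eta_kv_k.\tag{5}$$
If $b_1=\dots=b_k=b_*$, then
$$v_k^2=\frac{S_k}{\Gamma_k^2}\cdot\frac{b_*^2}{\big(\frac{b_*^2}{n-1}+m\big)\big(\frac{b_*^2}{m-1}+n\big)}=\frac{\kappa S_k}{4\Gamma_k^2}\ge\frac{\kappa\hat a_k}4.\tag{6}$$

Fix $0<\lambda<\lambda_\star$, and write the moving average of $k^\lambda$ as $\omega_kk^\lambda$. For $k\ge2$,
$$\omega_k=(1-x_k)\omega_{k-1}+\theta_k,\qquad x_k=1-\beta_k(1-1/k)^\lambda\sim\theta_k+\lambda/k.$$
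Since $\sum x_k=\infty$, the sequence $\omega_k$ tends to $\omega:=\lim\theta_k/x_k$. This limit is $1$ for $c<1$ and $1/(1+\lambda)$ for $c=1$. In both cases $\underline\omega:=\inf_k\omega_k>0$ and $\lambda<\kappa\gamma\omega$. Fix $\mu\in(0,1/4)$ with $\lambda<(1-4\mu)\kappa\gamma\omega$.

All our sequences will satisfy
$$\hat a_k\ge\underline\omega a_k^2,\qquad b_k=b_*\ \text{ whenever }a_k>0.\tag{7}$$
When $a_k>0$, (5) and (7) give $u_k+a_ku_k\le C\sqrt{S_k}\le Cv_k$. When $a_k=0$, we have $u_k=0$. So there is a constant $B\ge1$ with
$$\|D_k\|\le Bh_k,\qquad0\le-\langle G_k,D_k\rangle\le Bh_k.\tag{8}$$

**The climb.** For $A\ge1$ and a positive integer $k_0$, set
$$a_k=A\max\{k,k_0\}^{\lambda/2},\qquad b_k=b_*.\tag{9}$$
Put $f_k=\|G_k\|^2/2$ for $k\ge k_0$. For $k<k_0$, define backwards
$$f_k=f_{k+1}+\big(-\langle G_k,D_k\rangle-\mu h_k^2/4\big)_+.$$

**Lemma A.3.** *Suppose $\liminf_k\sqrt k\rho_k\ge\rho_0$. There are constants $k_1$ and $A_0$, independent of $A$ and $k_0$, with the following property. If $k_0\ge k_1$, conditions 1–4 hold at every $k<k_0$, and at every $k\ge k_0$ for which $\eta_k=\rho_k$ and $a_k\ge A_0\sqrt k$. Moreover,*
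$$f_1\le\tfrac12\|G_1\|^2+k_0B^2/\mu.\tag{10}$$

*Proof.* The sequence (9) has $\hat a_k\ge\omega_ka_k^2$. So (7) and (8) hold, which gives condition 1. Condition 4 follows from the definition of $f_k$.

For $k<k_0$, the gradient does not change, and $f_{k+1}-f_k-\langle G_k,D_k\rangle\in[0,\mu h_k^2/4]$. This gives conditions 2 and 3. Also $f_k-f_{k+1}\le\max_h(Bh-\mu h^2/4)=B^2/\mu$, which gives (10).

For $k\ge k_0$ with $\eta_k=\rho_k$, (6) and (9) give, uniformly in $A$ and $k_0$,
$$h_k^2\ge(2\kappa\gamma\omega-o(1))\frac{a_k^2}k,\qquad f_{k+1}-f_k=\Big(\frac\lambda2+o(1)\Big)\frac{a_k^2}k,\qquad0\le a_{k+1}-a_k\le\frac{Ca_k}k.$$
For large $k_1$, condition 2 follows, and so does $0\le f_{k+1}-f_k\le(1-4\mu)h_k^2/4$. For large $A_0$, the bound $a_k\ge A_0\sqrt k$ implies $h_k\ge4B/\mu$. Then $|\langle G_k,D_k\rangle|\le\mu h_k^2/4$ by (8), and condition 3 follows. ∎

### A.3 PROOF OF THEOREM 5.1

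Use (9) with $A=\max\{1,A_0,B\sqrt{2/\mu}\}$. Let $k_0$ be the largest integer such that $\|G_1\|^2=A^2k_0^\lambda+b_*^2\le\Delta$. If $\Delta$ is large, then $k_0$ is large and $\|G_1\|^2\ge\Delta/2$.

For $k\ge k_0$ we have $\|U_k\|\le CAk^{\lambda/2}$, so clipping is inactive. Since $\lambda\ge1$, we also have $a_k\ge A_0\sqrt k$. Lemmas A.2 and A.3 therefore realize the whole infinite sequence by one 1-smooth $f\ge0$. By (10) and the choice of $A$, we have $f_1\le\|G_1\|^2\le\Delta$. Finally, $\|G_k\|^2\ge\max\{\Delta/2,k^\lambda\}$ for every $k$. ∎

### A.4 PROOF OF THEOREM 5.3

**Climbing.** Use (9) with $k_0=k_1$ and $A^2=\Delta/C$, where $C$ is chosen so that (10) gives $f_1\le\Delta$ for large $\Delta$. Let $\zeta\le1/A_0$ be a small constant, to be fixed below. Stop the climb at $K=\lfloor(\zeta A)^{2/(1-\lambda)}\rfloor$. Lemma A.3 applies up to time $K$, and
$$\sqrt K\le\zeta a_K,\qquad a_K^2\asymp K\asymp\Delta^{1/(1-\lambda)}\quad\text{for fixed }\zeta.$$

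**Reducing the gradient.** For $k\ge K$, move $G_k$ along the broken line from $a_KE+b_*J$ through $b_*J$ to $\varepsilon J$. At step $k$, advance by arclength $\mu h_k/B$, stopping at the endpoint. Set $f_{k+1}=f_k+\langle G_k,D_k\rangle$.

Since $a_k$ no longer increases, (7) persists by induction. Hence conditions 1–3 hold. Also $\|G_k\|\ge\varepsilon$, because $\varepsilon\le1<b_*$. It remains to find how long condition 4 holds.

While $a_k>0$, (8) gives
$$f_K-f_k\le\frac{B^2}\mu(a_K-a_k)\le\frac{a_K^2-a_k^2}2$$
for large $\Delta$. This is condition 4. Once $a_k=0$, it suffices to have $f_k\ge b_*^2/2$.

**Estimating the decrease.** While $a_{k+1}>0$, (5) and (7) give $1+a_{k+1}\le(1-\rho_k/C)(1+a_k)$. Since $\sum_{K\le k<2K}\rho_k\asymp\sqrt K$ and $\log a_K=\mathcal O(\log K)$, we have $a_{2K}=0$ for large $\Delta$. As $c<1$, it follows that
$$\hat a_k\le a_K^2\exp\big(-K(3K)^{-c}\big)\le1\qquad(k\ge3K).$$
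Thus $S_k\le C$ from time $3K$ on. We split the decrease of $f_k$ into three parts, with constants independent of $\zeta$.

- The steps $K\le k<3K$ have $h_k\le C\rho_ka_K$. Together they cost at most $Ca_K\sqrt K\le C\zeta a_K^2$.
- Later steps taken before the endpoint is reached cost at most $C$ in total. Indeed, the remaining path has length at most $b_*$, and the last such step has $h_k\le C$.
- Each remaining step costs $\varepsilon h_k\le C\varepsilon^2\rho_k$.

Therefore, for $k\ge K$,
$$f_k\ge\left(\tfrac12-C\zeta\right)a_K^2-C-C\varepsilon^2\sqrt k.$$
Fix $\zeta$ with $C\zeta\le1/8$. For large $\Delta$, condition 4 then holds up to a time $T\asymp a_K^4\varepsilon^{-4}\asymp\Delta^{2/(1-\lambda)}\varepsilon^{-4}$. Apply Lemma A.2 to the first $T$ points. ∎

## B PROOF DETAIL FOR THE FULL-BATCH UPPER BOUND

### B.1 PRELIMINARY

In Appendices B and C there is no clipping, $c<1$ and $\rho_k=\rho_0/\sqrt k$. Sections B.1 and B.2 allow noise. Fix a small $\mu\in(0,1/5]$. Constants in $\mathcal O(\mu)$ depend only on $\gamma$. Define
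$$f_k=f(X_k),\qquad M_k=mn+\sigma^2/\mu+\max_{l\le k}f_l,\qquad t^{(k)}_{ij}=\rho_k/\sqrt{(W_k)_{ij}}.$$
Since $\|\nabla f\|^2\le2f$, both $\|G_k\|^2$ and $S_k$ are at most $2(1+\mu)M_k$.

We have $S_k\ge2$, and every row and column sum lies in $[1,S_k]$. Also $\theta_k\sum_j(G_k)_{ij}^2\le R_{k,i}$. Consequently,
$$\frac{\rho_k}{\sqrt{S_k}}\le t^{(k)}_{ij}\le\rho_k\sqrt{S_k},\qquad\|D_k\|^2\le\frac{n\rho_k^2S_k}{\theta_k}\le Ck^{c-1}S_k.\tag{11}$$
The descent lemma now gives $M_{k+1}\le(1+Ck^{(c-1)/2})M_k$. In particular, $M_K\le C(1+\Delta)$ for any constant $K$.

Define shifted row and column sums, and their ratios, by
$$r_{k,i}=R_{k,i}-(1-\mu)m\Gamma_k,\qquad r'_{k,j}=C_{k,j}-(1-\mu)n\Gamma_k,$$
$$p_i^2=\beta_kr_{k-1,i}/r_{k,i},\qquad q_j^2=\beta_kr'_{k-1,j}/r'_{k,j}.$$
The shifted sums follow the original recursions with regularization constant $\mu$. Thus, for $k\ge3$, we have $p_i\in(0,1]$, $\mu R_{k,i}\le r_{k,i}\le R_{k,i}$, and
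$$\theta_k\sum_j(G_k)_{ij}^2\le(1-p_i^2)r_{k,i},\qquad\theta_k\sum_j(G_{k-1})_{ij}^2\le r_{k-1,i}.\tag{12}$$
The same statements hold for columns. The AM–GM inequality gives $R_{k,i}\ge2\sqrt{(1-\mu)m\Gamma_kr_{k,i}}$. Hence, for large $k$,
$$\big(t^{(k)}_{ij}\big)^2\le\frac{(4\gamma+\mathcal O(\mu))M_k}{k\sqrt{mn\,r_{k,i}r'_{k,j}}}.\tag{13}$$

### B.2 TECHNICAL LEMMAS

**Lemma B.1.** *Let $p,q\in(0,1]$, $z=\sqrt{pq}$ and $a,b\ge0$. Put $H=a^2b^2/(a+b)^2$, with $H=0$ if $a=b=0$. Then*
$$\big(z^2b^2+(1-z)^2H\big)^2\le\big(p^2b^2+2(1-p)^2a^2\big)\big(q^2b^2+2(1-q)^2a^2\big).$$

*Proof.* The right side equals $z^4b^4+2Pa^2b^2+4(1-p)^2(1-q)^2a^4$, where
$$P=p^2(1-q)^2+q^2(1-p)^2\ge\tfrac12(p+q-2pq)^2\ge2z^2(1-z)^2.$$
We have $H\le\min\{a^2,ab/4\}$. So the cross term $2z^2(1-z)^2b^2H$ on the left is at most $Pa^2b^2$.

By symmetry, assume $p\le q$. Then $(1-z)^4H^2\le(1-p)^2H^2$. If $q\ge1/2$, this is at most $q^2(1-p)^2a^2b^2\le Pa^2b^2$. If $q<1/2$, it is at most $4(1-p)^2(1-q)^2a^4$. ∎

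For $r\in(0,\infty)^n$, let $\Phi(r)$ be the mean of the logarithms of the $n-1$ smallest entries. We use the same definition in dimension $m$. Call row $i$ *quiet at step $k$* if $r_{k-1,i}\le e^{-3}\max_lr_{k-1,l}$. Define quiet columns in the same way.

**Lemma B.2.** *For $k\ge3$,*
$$\sum_{i\ \mathrm{quiet}}\big(1-p_i^2+2(1-p_i)^2\big)\le(n-1)\big(\Phi(r_k)-\Phi(r_{k-1})-\log\beta_k\big).$$
*The analogous bound holds for columns.*

*Proof.* With $x=1-p_i$, the summand equals $2x+x^2$. It is therefore at most $y_i:=\min\{3,-2\log p_i\}$.

Start from the vector $\beta_kr_{k-1}$ and multiply each quiet entry by $e^{y_i}$. The maximum entry does not change, so $(n-1)\Phi$ increases by exactly $\sum_{i\ \mathrm{quiet}}y_i$. The resulting vector is entrywise at most $r_k$, and $\Phi$ is monotone. Finally, $\Phi(\beta_kr_{k-1})=\Phi(r_{k-1})+\log\beta_k$. ∎

**Lemma B.3.** *Let $0<\chi\le1/(2\mu)$ and let $K$ be large. Suppose that $\log\mu\le\Psi_k\le\log(4M_k)$ and $\ell_k:=\Psi_k-\Psi_{k-1}-\log\beta_k\ge0$. If*
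$$M_{T+1}\le Z+\sum_{k=K+1}^T\Big(\chi k^{c-1}\ell_k+\frac\mu k\Big)M_k\qquad(K\le T\le T_0),$$
*then $M_{T+1}^{1-\chi\mu}\le CZ\,T^{\chi(1+\mu)+\mu}$ for the same $T$.*

*Proof.* The discrete Gronwall inequality gives
$$\log M_{T+1}\le\log Z+\mu\log T+\chi\sum_{k=K+1}^Tk^{c-1}\ell_k.$$
For large $K$, we have $K^{c-1}\le\mu$, and $-\log\beta_k\le(1+\mu)k^{-c}$ for $k>K$. The weights $k^{c-1}$ decrease, so summation by parts gives
$$\sum_{k=K+1}^Tk^{c-1}(\Psi_k-\Psi_{k-1})\le K^{c-1}\max_{K\le k\le T}(\Psi_k-\Psi_K)\le\mu\log(4M_{T+1}/\mu).$$
The terms $-k^{c-1}\log\beta_k$ sum to at most $(1+\mu)\log T$. Substitute these bounds and rearrange. ∎

### B.3 PROOF OF THEOREM 5.2

**A corrected objective.** Now $\sigma=0$. Put
$$F_k=f_k+\tfrac14\|D_k\|^2+\tfrac14\langle G_k,D_k\rangle.$$
By (11), $|F_k-f_k|\le\mu M_k$ for large $k$.

For a fixed entry $(i,j)$, write $x=(G_{k-1})_{ij}$, $y=(G_k)_{ij}$, $s=t^{(k-1)}_{ij}$ and $t=t^{(k)}_{ij}$. Applying (4) to $X_{k-1}$ and $X_k$ gives
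$$4(F_k-F_{k-1})\le\sum_{i,j}e_{ij},\qquad e_{ij}=(t^2-t)y^2-sx^2-2sxy-(y-x)^2.\tag{14}$$

**Entries whose row or column is not quiet.** We have $\|G_k\|\le\|G_{k-1}\|+\|D_{k-1}\|$ and $\theta_k\|G_{k-1}\|^2\le S_{k-1}$. With (11), these give $S_k\le CS_{k-1}$.

If row $i$ is not quiet, then $R_{k-1,i}\ge e^{-3}\mu S_{k-1}/n$. Hence also $R_{k,i}\ge\beta_kR_{k-1,i}\ge S_k/C$. It follows that $s,t\le C\rho_{k-1}\le1$ for large $k$. The same holds if column $j$ is not quiet. Using $(y-x)^2\ge s(y-x)^2$, we obtain
$$e_{ij}\le(t^2-t)y^2-s(2x^2+y^2)\le0.$$

**Entries whose row and column are quiet.** Put $a=|x|$, $b=|y|$ and $z=\sqrt{p_iq_j}$, and define $H$ as in Lemma B.1. If $xy\ge0$, then $e_{ij}\le t^2b^2$. If $xy<0$, then
$$e_{ij}\le t^2b^2+2(s-\sqrt{st})ab-(a+b)^2.$$
Since $2u-v\le u_+^2/v$ for $v>0$, in both cases
$$e_{ij}\le t^2b^2+s^2\big(1-\sqrt{t/s}\big)_+^2H.$$

Next we bound $t/s$. From $\Gamma_k\le\Gamma_{k-1}/\beta_k$ and $r_{k,i}\le r_{k-1,i}/p_i^2$, we get $R_{k,i}\le R_{k-1,i}/(\beta_kp_i^2)$. The same holds for columns. Also $S_k\ge\beta_kS_{k-1}$ and $\rho_k^2\ge\beta_k\rho_{k-1}^2$. Multiplying these four inequalities gives $t^2/s^2\ge\beta_k^4z^4$. Thus $(1-\sqrt{t/s})_+\le1-z+\theta_k$, and
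$$e_{ij}\le t^2b^2+(1+\mu)s^2(1-z)^2H+\tfrac2\mu\theta_k^2s^2a^2.$$
Apply (13) at times $k-1$ and $k$, followed by Lemma B.1. For large $k$ this yields
$$e_{ij}\le\frac{(4\gamma+\mathcal O(\mu))M_k}{k\sqrt{mn}}\sqrt{\pi_{ij}\pi'_{ij}}+\frac2\mu\theta_k^2s^2a^2,$$
where
$$\pi_{ij}=\frac{p_i^2b^2+2(1-p_i)^2a^2}{r_{k-1,i}},\qquad\pi'_{ij}=\frac{q_j^2b^2+2(1-q_j)^2a^2}{r'_{k-1,j}}.$$

**Putting together.** By (12), $\theta_k\sum_j\pi_{ij}\le1-p_i^2+2(1-p_i)^2$, and similarly for columns. Set $\Psi_k=\frac12(\Phi(r_k)+\Phi(r'_k))$. This sequence satisfies the hypotheses of Lemma B.3. The Cauchy–Schwarz inequality, Lemma B.2 and AM–GM give
$$\sum_{i,j\ \mathrm{quiet}}\sqrt{\pi_{ij}\pi'_{ij}}\le\sqrt{(m-1)(n-1)}\,\frac{\ell_k}{\theta_k}.$$
The remaining terms sum to at most $\frac2\mu\theta_k^2\|D_{k-1}\|^2\le Ck^{-1-c}M_k$. So, for large $k$, (14) becomes
$$F_k-F_{k-1}\le w_kM_k,\qquad w_k=(\bar\kappa\gamma+\mathcal O(\mu))k^{c-1}\ell_k+\frac\mu{2k}\ge0.\tag{15}$$
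Sum from a large constant $K$ and take the running maximum. This gives
$$(1-2\mu)M_T\le M_K+\sum_{k=K+1}^Tw_kM_k\qquad(T\ge K).$$
We have $M_{T+1}\le(1+\mu)M_T$ and $(1+\mu)/(1-2\mu)\le2$. Lemma B.3 therefore applies with $Z=2M_K\le C(1+\Delta)$ and $\chi=\bar\kappa\gamma+\mathcal O(\mu)$. Taking $\mu$ small proves
$$M_k\le C(1+\Delta)^{1+\nu}k^{\bar\kappa\gamma+\nu},$$
which is the first claim.

**The descent phase.** Suppose that $\bar\kappa\gamma+\nu<1$. By the first claim and (11), all $t_{ij}^{(k)}$ are at most $1$ for
$$k\ge K_1:=\big\lceil C(1+\Delta)^{(1+\nu)/(1-\bar\kappa\gamma-\nu)}\big\rceil,$$
and $M_{K_1}\le CK_1$. From then on, the descent lemma gives $f_{k+1}\le f_k-\rho_k\|G_k\|^2/(2\sqrt{S_k})$. Hence
$$\sup_kS_k\le CK_1,\qquad\sum_{k\ge K_1}\frac{\rho_k\|G_k\|^2}{\sqrt{S_k}}\le CK_1.\tag{16}$$

Suppose that $\|G_k\|\ge\varepsilon$ for all $k\le T$, where $\varepsilon\le1$ and $T\ge2K_1$. Then $\|G_k\|^2\ge\varepsilon^2(\|G_k\|^2+mn)/(1+mn)$. For large $k$ we have $\beta_kS_{k-1}\ge1$, and therefore
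$$\frac{\theta_k(\|G_k\|^2+mn)}{\sqrt{S_k}}=\frac{S_k-\beta_kS_{k-1}}{\sqrt{S_k}}\ge\sqrt{S_k}-\sqrt{\beta_kS_{k-1}}\ge\frac12\log\frac{S_k}{\beta_kS_{k-1}}\ge0.$$
Sum over $T/2<k\le T$, where $\rho_k/\theta_k\asymp T^{c-1/2}$. By (16),
$$\varepsilon^2T^{c-1/2}\big(\tfrac12T^{1-c}-\log(CT)\big)\le CK_1.$$
Thus $T\le CK_1^2\varepsilon^{-4}$. Since $\nu$ can be taken arbitrarily small, the second claim follows. ∎

**Remark B.1.** For RMSProp, the effective step-sizes lie in $[\rho_k/\sqrt{S_k},\sqrt2\rho_k]$. They are at most $1$ after a constant number of steps, and each earlier step multiplies $M_k$ by at most a constant. So (16) holds with $K_1=\lceil C(1+\Delta)\rceil$ for every $\rho_0$. The last paragraph then gives the bound $C(1+\Delta)^2\varepsilon^{-4}$.

## C PROOF DETAIL FOR STOCHASTIC ADAFACTOR WITHOUT UPDATE CLIPPING

We prove Theorem 6.1. Its step-size condition is $2\gamma<1$. Fix $\lambda\in(2\gamma,1)$, and write $\bar G_k=\nabla f(X_k)$.

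**The second-order term.** Let $\Psi_k$ be the average of $\frac1n\sum_i\log r_{k,i}$ and $\frac1m\sum_j\log r'_{k,j}$. This sequence satisfies the hypotheses of Lemma B.3. By (12),
$$\theta_k\sum_j(G_k)_{ij}^2/r_{k,i}\le1-p_i^2\le-2\log p_i,$$
and similarly for columns. Using (13), Cauchy–Schwarz and AM–GM, we get, for large $k$,
$$\tfrac12\|D_k\|^2\le(2\gamma+\mathcal O(\mu))k^{c-1}\ell_kM_k.\tag{17}$$

**The first-order term.** Let $\tilde t_{ij}$ be the value that $t_{ij}^{(k)}$ would take if $G_k$ were replaced by $\bar G_k$. It is determined by the past. Each of $\sqrt{R_{k,i}}$, $\sqrt{C_{k,j}}$ and $\sqrt{S_k}$ is at least $1$ and is $\sqrt{\theta_k}$-Lipschitz in $G_k$. Hence $t_{ij}^{(k)}/\tilde t_{ij}$ and its inverse are at most $1+C\sqrt{\theta_k}$. Put
$$Q_k=\sum_{i,j}\tilde t_{ij}(\bar G_k)_{ij}^2,\qquad\zeta_k=-\sum_{i,j}\tilde t_{ij}(\bar G_k)_{ij}(\xi_k)_{ij}.$$
Young's inequality, (11) and $c>1/2$ give, for large $k$,
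$$\langle\bar G_k,D_k\rangle\le-\tfrac34Q_k+\zeta_k+C\theta_k\max_{i,j}\tilde t_{ij}\le-\tfrac34Q_k+\zeta_k+\frac{\mu S_k}{4k}.$$

**Sublinear growth.** Fix a large constant $K$. Let $Y\ge1$, and let $\tau$ be the first $k$ with $M_k>Yk^\lambda$. The event $\{k<\tau\}$ is determined before $G_k$ is drawn. On this event,
$$\zeta_k^2\le\sigma^2Q_k\max_{i,j}\tilde t_{ij}\le C\sqrt Y\,Q_k.$$
Also $\zeta_k$ has conditional mean zero. By Hoeffding's lemma,
$$\exp\Big(\frac1{2C\sqrt Y}\sum_{K<k\le T,\ k<\tau}(\zeta_k-Q_k/4)\Big)$$
is a supermartingale in $T$. Apply Ville's maximal inequality and sum the descent lemma. With probability at least $1-\delta$, for all $K\le T<\tau$,
$$f_{T+1}+\frac12\sum_{k=K+1}^TQ_k\le f_{K+1}+C\sqrt Y\log\frac1\delta+\sum_{k=K+1}^T\Big(\frac12\|D_k\|^2+\frac{\mu S_k}{4k}\Big).\tag{18}$$

We work on this event. By (17), Lemma B.3 applies with $\chi=2\gamma+\mathcal O(\mu)$ and $Z=C(1+\Delta+\sqrt Y\log(1/\delta))$. For small $\mu$ it gives $M_{T+1}\le CZ^{3/2}T^\lambda$.

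Choose $Y$, depending on $\Delta$ and $\delta$, so large that $CZ^{3/2}\le Y$ and $M_{K+1}\le Y$. This is possible because $Z^{3/2}$ grows like $Y^{3/4}$. If $\tau$ were finite, taking $T=\tau-1$ would contradict its definition. Thus $\tau=\infty$.

**Putting together.** Constants may now depend on $\Delta$ and $\delta$. We have $S_k/k\le4Yk^{\lambda-1}\to0$. By (11),
$$\tfrac12\|D_k\|^2\le o(1)Q_k+\frac{CS_k}k,\qquad Q_k\ge\frac{\|\bar G_k\|^2}{C\sqrt{kS_k}}.\tag{19}$$
In particular, $\|\bar G_k\|^2/k\le o(1)Q_k$. Both $o(1)$ terms are deterministic.

Put $z_k=\|G_k\|^2+mn$. For $k\ge2$, we have $S_{k-1}+k^c(S_k-S_{k-1})=z_k$. Dividing by $k$ and summing by parts gives
$$\sum_{k\le T}\frac{S_k}k\le2\sum_{k\le T}\frac{z_k}k\le C\log(eT)+C\sum_{k\le T}\frac{\|\bar G_k\|^2}k.$$
Substitute these bounds into (18). The terms $o(1)Q_k$ can be absorbed on the left after a constant number of steps, and the earlier steps contribute a constant. Hence
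$$f_{T+1}+\tfrac14\sum_{k\le T}Q_k\le C\log(eT).$$
It follows that $S_k\le C\log(eT)$ for $k\le T$. Now (19) gives $\sum_{k\le T}\|\bar G_k\|^2/\sqrt k\le C\log^{3/2}(eT)$, which proves the theorem. ∎

## D PROOF DETAIL FOR ADAFACTOR WITH UPDATE CLIPPING

Part (b) of Theorem 7.1 is Theorem 5.1 with $\lambda=1$.

For part (a), constants may depend on $\Delta$. Clipping gives $\|D_k\|\le\sqrt{mn}\,\rho_kd_k\to0$. Since $\langle G_k,D_k\rangle\le0$, the descent lemma yields
$$f_k\le\Delta+\frac{mn}2\sum_{l<k}\rho_l^2d_l^2=\Delta+o(k).$$
As $S_k\le2\max_{l\le k}f_l+mn$, we have $\rho_k\sqrt{S_k}\le1$ for large $k$.

The effective step-sizes lie in $[\eta_k/\sqrt{S_k},\rho_k\sqrt{S_k}]$. So, for large $k$,
$$f_{k+1}\le f_k-\frac{\eta_k\|G_k\|^2}{2\sqrt{S_k}}.$$
Therefore $f_k$, $S_k$ and $\|U_k\|\le\|G_k\|\sqrt{S_k}$ are bounded by constants. Since $\inf_kd_k>0$, we get $\eta_k\ge\rho_k/C$. Summing gives $\sum_k\rho_k\|G_k\|^2\le C$, and hence $\min_{k\le T}\|G_k\|^2\le C/\sqrt T$. ∎
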